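# A Short Proof of Incentive Compatibility for Maximum Likelihood Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of *Incentive Incompatibility of Logistic Regression* says that a data provider cannot gain by giving a false label to a maximum likelihood classifier that is monotonic and independent of irrelevant alternatives. We give a direct proof in a few lines. It never uses monotonicity, so that hypothesis can be removed. The remaining independence hypothesis cannot be removed as well: in three-class logistic regression, one false report can raise the probability of the provider's true label from nearly zero to nearly one. This proves the conjecture stated in the same paper.

## 1 Introduction

Suppose a marketplace asks each seller to name the category of her product, fits a classifier to the answers, and lists the products according to its predictions. Every seller wants to be listed correctly. She may still do better by naming a wrong category, because her answer changes the fitted model. The marketplace would like to know which classifiers rule this out.

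The manuscript *Incentive Incompatibility of Logistic Regression*, cited below as IILR, gives an answer. Its Theorem 1 states that a maximum likelihood classifier is incentive-compatible if it is monotonic and independent of irrelevant alternatives (IIA). The proof there is by contradiction. It splits into cases by the number of classes, applies both conditions to each third label, sums the resulting inequalities, and then compares the likelihoods of the truthful and misreported fits.

We instead compare the likelihood of each fit with that of the fit in which the agent is absent. This shows that reporting a label cannot lower the probability of that label. Under IIA the other labels share the remaining probability in unchanged proportions, so none of them rises. For the agent, therefore,

$$\text{lying}\;\leqslant\;\text{being absent}\;\leqslant\;\text{telling the truth}.$$

This is the whole argument. It appears as Theorem 1 in Section 3 and needs only the model of Section 2.1. Section 2.2 is a separate result, showing what can go wrong without IIA.

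Earlier work falls into three groups.

1. The first studies strategically reported labels. Dekel, Fischer, and Procaccia (2010) treat regression, and Meir, Procaccia, and Rosenschein (2012) treat classification. IILR is the closest work, and the model and both conditions come from it. Its proof already uses the fit without the agent, as a link between the two conditions. It also remarks that optimality gives monotonicity for binary and for separable classifiers. We know of no other proof of its theorem and no earlier proof of its conjecture.

2. The second studies probabilistic choice. Invariance of probability ratios goes back to Luce (1959), where the set of alternatives varies rather than the training set. Gibbard (1977) characterizes strategy-proof randomized voting by an invariance condition together with a monotonicity condition.

3. The third is statistical. It is a standard fact that adding a point to the training set cannot increase the loss of an empirical risk minimizer at that point; see, for example, Mukherjee, Niyogi, Poggio, and Rifkin (2006). Our first step is this fact, with its usual one-line proof. Albert and Anderson (1984) relate the existence of logistic estimates to overlap between classes. We check existence directly in our example.

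## 2 Logistic Regression

### 2.1 Model

Agent $i$ has a public point $x_i$ and a private label $y_i\in\{1,\dots,k\}$. The points and the reported labels form a training set. Training sets are finite multisets, so agents may share a point. A probabilistic classifier maps a training set $S$ to parameters $w^\star(S)$, which give a distribution $\mathbb P\{Y=\cdot\mid x;w^\star(S)\}$ at each point $x$. The classifier is *estimated by maximum likelihood* if $w^\star(S)$ maximizes

$$L_S(w)=\prod_{(x,y)\in S}\mathbb P\{Y=y\mid x;w\}$$

over a fixed parameter set. Ties may be broken by any rule.

**Definition 1.** A classifier is *incentive-compatible* if, for every set $S$ of reports by the other agents, every point $x$, every true label $a$, and every false report $c\neq a$,

$$\mathbb P\{Y=a\mid x;w^\star(S\cup\{(x,c)\})\}\leqslant\mathbb P\{Y=a\mid x;w^\star(S\cup\{(x,a)\})\}.$$

Logistic regression is the maximum likelihood classifier with

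$$\mathbb P\{Y=a\mid x;w\}=\frac{e^{z_a(x)}}{\sum_b e^{z_b(x)}},$$

where the scores $z_1,\dots,z_k$ are affine functions with coefficients $w$. We normalize $z_k=0$.

### 2.2 An Example

Conjecture 1 of IILR says that multi-class logistic regression is not incentive-compatible. The evidence given there is numerical: on a nearly separable dataset, one lie makes the large fitted weights collapse. We use the same mechanism in a dataset that can be analyzed by hand.

**Proposition 1.** *There is a sequence of three-class datasets in $\mathbb R^2$, each with a distinguished agent, such that logistic regression gives her true label a probability tending to $0$ if she is truthful and tending to $1$ if she misreports. In both cases a maximum likelihood estimate exists, and the limit holds for any choice of estimates.*

*Proof.* Let $m\geqslant6$ be an integer and let $\varepsilon=m^{-2}$. The table gives the dataset, together with the values of the auxiliary scores

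$$s_1(u,v)=16-25\varepsilon-2u-7v,\qquad s_2(u,v)=16-7u-2v,\qquad s_3=0.$$

| Point | True label | Agents | $s_1$ | $s_2$ |
|---|---|---|---|---|
| $O=(0,0)$ | 1 | $1$ | $16-25\varepsilon$ | $16$ |
| $A=(4,1)$ | 1 | $m$ | $1-25\varepsilon$ | $-14$ |
| $A'=(6\varepsilon,0)$ | 1 | $m^2$ | $16-37\varepsilon$ | $16-42\varepsilon$ |
| $B=(1,4)$ | 2 | $m$ | $-14-25\varepsilon$ | $1$ |
| $B'=(5\varepsilon,\varepsilon)$ | 2 | $m$ | $16-42\varepsilon$ | $16-37\varepsilon$ |
| $C=(2,2)$ | 3 | $m$ | $-2-25\varepsilon$ | $-2$ |
| $D=(9,0)$ | 3 | $m$ | $-2-25\varepsilon$ | $-47$ |
| $E=(0,9)$ | 3 | $m$ | $-47-25\varepsilon$ | $-2$ |

The distinguished agent is at $O$, and her false report is $3$. Write $R=R(w)$ for the negative log-likelihood of the reported data. Every reported pair $(x,a)$ and every label $b$ satisfy

$$z_b(x)-z_a(x)\leqslant-\log\mathbb P\{Y=a\mid x;w\}\leqslant R.\tag{1}$$

We also use a *triangle bound*. Suppose an affine function $h$ is at least $-M$ at the vertices of a triangle and at most $M$ at an interior point. Then its coefficients are at most $KM$ in absolute value, where $K$ depends only on the four points. Indeed, the vertex values of $h+M$ are nonnegative, and an average of them with fixed positive weights is at most $2M$. This bounds the vertex values, which determine the coefficients linearly.

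*Misreport.* The points $O,D,E$ now have label $3$, and $A,B$ lie inside their triangle. By (1), the triangle bound applies to $z_3-z_1$ and $z_3-z_2$. Hence all coefficients are at most $KR$ in absolute value, with $K$ independent of $m$. In particular, $R$ has compact sublevel sets and attains its minimum. Comparison with the constant scores $(\log m,0,0)$ gives

$$\min R\leqslant(m^2+m)\log(1+2/m)+(5m+1)\log(m+2)=\mathcal O(m\log m).$$

At a minimizer, the $m^2$ agents at $A'$ force $-\log\mathbb P\{Y=1\mid A';w\}\leqslant R/m^2\to0$. Between $A'$ and $O$, each score changes by at most $6\varepsilon KR\to0$. Thus $\mathbb P\{Y=1\mid O;w\}\to1$.

*Truthful report.* Put $h=z_1-z_2$, and note that

$$B'=\left(\tfrac56-\varepsilon\right)O+\tfrac16A'+\varepsilon A,\qquad C=\tfrac15O+\tfrac25A+\tfrac25B.\tag{2}$$

For fixed $m$, the triangle bound on $OA'A$ with interior point $B'$ bounds the coefficients of $h$ by a multiple of $R$. Next, (1) shows that $z_1-z_3$ is at least $-R-|h(B)|$ at $O,A,B$ and at most $R$ at $C$. Its coefficients are therefore also bounded by a multiple of $R$, so $R$ again attains its minimum.

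In every row of the table except the first, the true label has the largest $s$-score by a margin of at least $5\varepsilon$. Under the scores $z=(\varepsilon^{-1}\log m)\,s$, each of those $m^2+6m$ agents contributes at most $2m^{-5}$ to $R$. The agent at $O$ contributes at most $\log3+25\log m$. Hence $\min R=\mathcal O(\log m)$.

Each of $A,A',B'$ holds at least $m$ agents, so at a minimizer the probability of its label tends to $1$. It follows that $h(A),h(A')\to+\infty$ and $h(B')\to-\infty$. By (2), $h(O)\to-\infty$, and so $\mathbb P\{Y=1\mid O;w\}\leqslant e^{h(O)}\to0$. □

## 3 Generalization

We now turn to arbitrary probabilistic classifiers. Given a training set $S$ and a point $x$, write

$$q(a)=\mathbb P\{Y=a\mid x;w^\star(S)\},\qquad p_c(a)=\mathbb P\{Y=a\mid x;w^\star(S\cup\{(x,c)\})\}.$$

Thus $q$ is the prediction at $x$ when the agent is absent, and $p_c$ is the prediction when she reports $c$. Incentive compatibility means $p_c(a)\leqslant p_a(a)$.

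The two conditions of IILR place every fitted probability in a denominator, so they presuppose that fitted probabilities are positive. We keep this convention, except in Proposition 2, which allows zeros.

**Definition 2.** (Monotonicity) For all $S$ and $x$, and all labels $b,c$,

$$\frac{p_c(c)}{p_c(b)}\geqslant\frac{q(c)}{q(b)}.$$

**Definition 3.** (IIA) For all $S$ and $x$, and all labels $a,b,c$ with $c\notin\{a,b\}$,

$$\frac{p_c(a)}{p_c(b)}=\frac{q(a)}{q(b)}.$$

Definition 2 follows the verbal description in IILR; the inequality displayed there points the other way. Definition 3 is the special case of the IIA formula in IILR in which the added point is $x$ itself. The next theorem assumes only Definition 3, so it implies Theorem 1 of IILR under either reading of monotonicity.

**Theorem 1.** *Every maximum likelihood classifier that satisfies IIA is incentive-compatible.*

*Proof.* Fix $S$, $x$, and a label $c$. Let $w_0=w^\star(S)$ and $w_c=w^\star(S\cup\{(x,c)\})$. The optimality of $w_c$, and then of $w_0$, gives

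$$L_S(w_0)\,q(c)\;\leqslant\;L_S(w_c)\,p_c(c)\;\leqslant\;L_S(w_0)\,p_c(c).$$

Since $L_S(w_0)>0$,

$$q(c)\leqslant p_c(c)\qquad\text{for every label }c.\tag{3}$$

By IIA, passing from $q$ to $p_c$ multiplies the probabilities of all labels other than $c$ by a common factor. By (3) their total does not increase, so this factor is at most $1$. Hence, for $a\neq c$,

$$p_c(a)\leqslant q(a)\leqslant p_a(a),$$

where the second inequality is (3) for the label $a$. □

The same inequalities explain why monotonicity was not needed.

**Corollary 1.** *Every maximum likelihood classifier that satisfies IIA is monotonic.*

*Proof.* We showed that $p_c(c)\geqslant q(c)$ and that $p_c(b)\leqslant q(b)$ for $b\neq c$. □

One may instead keep monotonicity and drop maximum likelihood. In this version probabilities may vanish, and Definitions 2 and 3 are read with denominators cleared.

**Proposition 2.** *Every monotonic classifier that satisfies IIA is incentive-compatible, however it is trained.*

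*Proof.* Summing $p_c(c)q(b)\geqslant q(c)p_c(b)$ over all $b$ gives (3). For $a\neq c$, summing $p_c(a)q(b)=q(a)p_c(b)$ over $b\neq c$ gives

$$p_c(a)\,(1-q(c))=q(a)\,(1-p_c(c))\leqslant q(a)\,(1-q(c)).$$

If $q(c)<1$, divide by $1-q(c)$. If $q(c)=1$, then (3) forces $p_c(a)=0$. In both cases $p_c(a)\leqslant q(a)\leqslant p_a(a)$. □

### 3.1 Empirical Risk Minimization

Now let the learner choose a hypothesis $h$ minimizing $R_S(h)=\sum_{(x,y)\in S}\ell(x,y;h)$, and let each agent minimize the loss of her true label. Assume the loss is positive and *normalized*, meaning that $\sum_y\ell(x,y;h)$ is constant. Let $h_0$ and $h_c$ be the fits to $S$ and $S\cup\{(x,c)\}$, and read Definition 3 with $q(a)=\ell(x,a;h_0)$ and $p_c(a)=\ell(x,a;h_c)$. For such losses, monotonicity can also be removed from Corollary 5 of IILR.

**Corollary 2.** *Empirical risk minimization with a positive normalized loss is incentive-compatible whenever it satisfies IIA.*

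*Proof.* Optimality gives

$$R_S(h_0)+p_c(c)\leqslant R_S(h_c)+p_c(c)\leqslant R_S(h_0)+q(c),$$

so $p_c(c)\leqslant q(c)$ for every $c$. By IIA the other losses are multiplied by a common factor, and by normalization this factor is at least $1$. Hence $p_c(a)\geqslant q(a)\geqslant p_a(a)$ for $a\neq c$. □
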